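# Edgeworth Expansions and Power Loss for Rank Tests with Nonsmooth Score Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edgeworth expansions of first and second order, with remainders bounded by Lyapunov ratios, are proved under the null hypothesis for general linear rank statistics with exact scores $a_{ij}=E\,g_i(U_{j:n})$. The functions $g_i$ may be discontinuous or lattice valued. We assume only that their standardized $L^1$ norms grow at most polynomially and that the third Lyapunov ratio is at most $n^{-1/4-\epsilon}$. The exponent $1/4$ is sharp. For simple statistics whose score function $J$ has all moments, expansions of every order hold in all such designs if and only if $J$ is not a polynomial. For contiguous regression alternatives with bounded design, we also find the power that the best rank test loses against the Neyman–Pearson test, under moment conditions and without smoothness of $J$. In exponential families this loss is $O(1/n)$ if and only if $\int x(1-x)J'(x)^2dx<\infty$.

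## 1. Introduction

Let $U_1,\dots,U_n$, $n\ge2$, be independent and uniform on $(0,1)$, with order statistics $U_{j:n}$ and rank vector $R$. For an $n\times n$ matrix $A$ put $T_A=\sum_i a_{iR_i}$, and let $\breve A$ be $A$ with its rows and columns centered. For real $A$ we have $\sigma_A^2=\operatorname{Var}T_A=\sum\breve a_{ij}^2/(n-1)$. If $\sigma_A>0$, set
$$\hat A=\breve A/\sigma_A,\qquad L_r=n^{-1}\sum_{i,j}|\hat a_{ij}|^r,$$
and denote the distribution function and characteristic function of $T_{\hat A}$ by $\mathscr F_A$ and $\varphi$. Bolthausen (1984) showed that, in the supremum norm,
$$\|\mathscr F_A-\Phi\|\le KL_3 .\tag{1.1}$$

We study matrices of *exact scores*,
$$a_{ij}=E\,g_i(U_{j:n}),\qquad\text{so that}\qquad T_A=E\Big(\sum_i g_i(U_i)\,\Big|\,R\Big).\tag{1.2}$$
The locally most powerful rank tests of randomness and of independence have this form [Hájek, Šidák and Sen (1999)]. The case $g_i=e_iJ$ gives the simple linear rank statistics.

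The first order theory of these tests needs no regularity of $J$, and neither does (1.1). Higher order results have needed more. Bickel and van Zwet (1978) and Robinson (1978) treated two samples under conditions that keep the scores away from a lattice. Van Zwet (1982) estimated $\varphi$ for simple statistics under a spacing condition on the scores, and Does (1983) obtained an expansion for three times differentiable $J$.

Schneller (1989, 2025) proved expansions of first and second order for general matrices. His hypothesis is a bound on differences of the distribution functions belonging to $\hat A$ and its submatrices. He verified it for simple statistics under van Zwet's conditions, in particular for exact scores with continuously differentiable $J$, at the cost of factors $(\log n)^2$ and $n^\epsilon$. More recently, Roos (2019, 2020) estimated $\varphi$ by permanent inequalities, and Do et al. (2025) applied his bound to anticoncentration.

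Our first purpose is to show that *exact scores need no smoothness hypothesis*. The sum $\sum g_i(U_i)$ may be binomial, and then it has no continuous Edgeworth expansion. Its projection (1.2) nevertheless has one, under two conditions on size alone (Theorem 2.2). In balanced designs, the only score functions with all moments for which some higher expansion fails are the polynomials (Theorem 2.7). Thus the exact scores of a step function admit expansions of every order, while Wilcoxon's scores do not.

Expansions for rank tests were developed largely to compute the deficiencies of Hodges and Lehmann (1970). Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978) did this for one and two samples from smooth densities. Does (1982) expanded the power in regression for smooth scores. Our second purpose is to find the loss of power in regression, for a large class of linear rank tests and for the best rank test, again without smoothness (Theorem 2.12).

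The results are stated in Section 2. Section 3 gives estimates of $\varphi$ that hold for all matrices. Section 4 contains the main new fact: a vector of exact scores can be close to the integers only by being close to a single integer-valued polynomial. The expansions follow in Section 5, and the power is treated in Section 6.

## 2. The results

Since $L_2=1-1/n$, Hölder's inequality gives
$$2^{-r/2}n^{1-r/2}\le L_r\le L_p^{(r-2)/(p-2)}\qquad(2<r\le p).\tag{2.1}$$
Let $\kappa_r$ be the cumulants of $T_{\hat A}$, and define polynomials $P_\nu$ by the formal identity
$$\exp\Big(\sum_{r\ge3}\kappa_rx^ry^{r-2}/r!\Big)=1+\sum_{\nu\ge1}P_\nu(x)y^\nu .$$
The Edgeworth expansion $G_{k,A}$ of order $k$ vanishes at $-\infty$ and has Fourier–Stieltjes transform
$$\hat G_k(t)=e^{-t^2/2}\Big(1+\sum_{\nu\le k}P_\nu(\mathrm it)\Big).$$
For $m\ge1$ let
$$\rho_m^2=\min\ n^{-1}\sum_{i,j}\big(\hat a_{ij}-p_i(j)\big)^2,$$
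where the minimum is over real polynomials $p_1,\dots,p_n$ of degree less than $m$. Note that $\rho_1^2=L_2\ge1/2$.

**2.2 Theorem.** *Let $0<\epsilon\le1/4$. Let $A$ be given by (1.2) with integrable functions $g_i$, and suppose that $\sigma_A>0$ and*
$$\max_i\int_0^1|g_i|\le n^{1/\epsilon}\sigma_A,\tag{2.3}$$
$$L_3\le n^{-1/4-\epsilon}.\tag{2.4}$$

*(a) There is a constant $K_1$, depending only on $\epsilon$, such that*
$$\|\mathscr F_A-G_{1,A}\|\le K_1L_4,\qquad\|\mathscr F_A-G_{2,A}\|\le K_1L_5.\tag{2.5}$$

*(b) Let $k,m\ge1$ and suppose also that $\rho_m\ge\epsilon$. There is a constant $K_2$, depending only on $k,m,\epsilon$, such that*
$$\|\mathscr F_A-G_{k,A}\|\le K_2\big(L_{k+3}+n^{-m}L_3\big).\tag{2.6}$$

For simple statistics we use the notation
$$d_j=E\,J(U_{j:n}),\qquad\sum e_i=0,\qquad\sum e_i^2=1,\qquad S_r=\sum|e_i|^r .$$
In a *two-sample design*, $e_i$ takes one value for $i\le n_1$ and another for $i>n_1$.

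**2.7 Theorem.** *Let $a_{ij}=e_id_j$, where $J\in L^{k+3}(0,1)$ is not a.e. constant and $k\ge1$. Let $m$ be the degree of $J$ if $J$ is a.e. a polynomial, and $m=\infty$ otherwise.*

*(a) For $\epsilon>0$ there are $K_3$ and $n_0$, depending only on $J,k,\epsilon$, such that $n\ge n_0$ and $S_3\le n^{-1/4-\epsilon}$ imply*
$$\|\mathscr F_A-G_{k,A}\|\le K_3\big(S_{k+3}+n^{-m}S_3\big),\qquad\text{where }n^{-\infty}=0 .$$

*(b) Take the two-sample design with $n_1=\lfloor n/2\rfloor$ and $n$ large. If $m<\infty$, then $\mathscr F_A$ has a jump of size at least $n^{-m(m+3)/2}$. If $J(x)=x^m$, it has a jump of size at least $cn^{-m}S_3$.*

*(c) Take $J=1_{(1/2,1)}$ and the two-sample design with $n_1=\lfloor\frac1{10}\sqrt{n/\log n}\rfloor$. Then $S_3\asymp(n/\log n)^{-1/4}$ and $S_{k+3}\asymp S_3^{k+1}$, but $\|\mathscr F_A-G_{k,A}\|\ge cS_3$ for large $n$.*

*Here $c>0$ does not depend on $n$.*

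**2.8 Remarks.** (a) By parts (b) and (c), neither the last term of (2.6) nor the exponent $1/4$ in (2.4) can be improved. Some condition like (2.3) is needed, because every matrix has the form (1.2) with polynomials $g_i$ of degree less than $n$.

(b) Theorem 2.7(a) is false for the approximate scores $J(j/(n+1))$. For $J=1_{(1/2,1)}$ and two samples they give a hypergeometric statistic.

(c) Tests of independence use $a_{ij}=E\,h(U_{i:n},U'_{j:n})$, with two independent samples. This is (1.2) with $g_i=E\,h(U_{i:n},\cdot)$, so Theorem 2.2 covers these matrices as well.

We turn to the power. Under the alternative, the $U_i$ are independent with densities $e^{\ell_i}$, where $\ell_i=\ell_{ni}$. Put $\Lambda=\sum\ell_i(U_i)$ and $\bar\ell=n^{-1}\sum\ell_i$. Expectations always refer to the null hypothesis. Fix $\theta>0$ and a function $J$ with all moments, $\int J=0$ and $\int J^2=1$. We assume
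$$\sum_i\int(\ell_i-\theta e_iJ)^2\to0,\qquad\max_i|e_i|=O(n^{-1/2}),\tag{2.9}$$
$$\sum_i\int|\ell_i|^p=O(n^{1-p/2})\ \text{ for every }p\ge2,\qquad Ee^{2\Lambda}=O(1).\tag{2.10}$$
We consider linear rank statistics $W=T_A$ for which $D=\Lambda-W$ satisfies
$$ED=E(DW)=0,\qquad v_n:=ED^2\to0,\qquad\max_{i,j}|\breve a_{ij}|=O(n^{-2/5}).\tag{2.11}$$
The first condition only fixes the location and scale of $W$.

Fix $\alpha\in(0,1)$, and write $z=\Phi^{-1}(1-\alpha)$ and $\psi=\Phi'$. Let $\beta_n^*$ and $\beta_n^R$ be the largest powers at level $\alpha$ among all tests and among all rank tests. Let $\beta_n^W$ be the power of a test of size $\alpha+o(1/n)$ that rejects for large $W$. Finally, set
$$\mathcal V_n(J)=\sum_{j}\operatorname{Var}J(U_{j:n}),\qquad\mathcal I(J)=\int_0^1x(1-x)J'(x)^2dx,$$
with $\mathcal I(J)=\infty$ if $J$ has no locally absolutely continuous version.

**2.12 Theorem.** *Assume (2.9) and (2.10).*

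*(a) If $W$ satisfies (2.11), then*
$$\beta_n^*-\beta_n^W=\frac{\psi(z-\theta)}{2\theta}\Big\{v_n+\frac{\theta^2(z^2-1)}{4n}\int(J^2-1)^2+z\theta\int\bar\ell\,(J^2-1)\Big\}+o\Big(v_n+\frac1n\Big).\tag{2.13}$$

*(b) The statistic $W=E(\Lambda\mid R)$ satisfies (2.11), and for it $\beta_n^R-\beta_n^W=o(v_n+1/n)$. If $\mathcal I(J)=\infty$, then $n(\beta_n^*-\beta_n^R)\to\infty$.*

*(c) Let $\int e^{sJ}<\infty$ for $s$ near $0$, and let $e^{\ell_i}$ be proportional to $e^{\theta e_iJ}$, with $\max|e_i|=O(n^{-1/2})$. Then (2.9) and (2.10) hold, and*
$$\beta_n^*-\beta_n^R=\frac{\theta\psi(z-\theta)}{2n}\Big\{(1+o(1))\,\mathcal V_n(J)-1+\frac{z^2-1}4\Big(\int J^4-1\Big)\Big\}.\tag{2.14}$$
*Moreover $\mathcal V_n(J)\to\mathcal I(J)$. In particular, $\beta_n^*-\beta_n^R=O(1/n)$ if and only if $\mathcal I(J)<\infty$.*

**2.15 Remarks.** (a) The limiting power is $\Phi(\theta-z)$, and $\theta$ grows like the square root of the sample size. One observation is therefore worth $\theta\psi(z-\theta)/(2n)$, and the braces in (2.14) give the deficiency in this unit. It does not depend on the design. For $J=\Phi^{-1}$ this extends the $\log\log n$ law of Bickel and van Zwet (1978) to regression.

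(b) Conditions (2.9) and (2.10) also hold for location alternatives with shifts $ce_i=O(n^{-1/2})$ whenever the log-density is Lipschitz, by dominated convergence. This includes the double exponential law.

(c) Theorem 2.2 applies to $W=E(\Lambda\mid R)$, with $g_i=\ell_i$. The critical value read from $G_{2,A}$ thus gives size $\alpha+O(n^{-3/2})$. Hence this explicit nonrandomized test attains $\beta_n^R$ up to the error in (2.13).

In the proofs, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters of the statement being proved.

## 3. Estimates for general matrices

The first lemma and its proof are a variant of Barvinok (2017), Theorem 1.3. We write $Z^{ij}$ for $Z$ without row $i$ and column $j$.

**3.1 Lemma.** *If $Z$ is a complex $n\times n$ matrix with $|z_{ij}-1|\le1/20$ for all $i,j$, then $\operatorname{per}Z\ne0$ and $|\operatorname{per}Z^{ij}|\le3|\operatorname{per}Z|/n$.*

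**Proof:** We use induction on $n$ and add the claim that $|\operatorname{per}Z'/\operatorname{per}Z-1|\le1/2$ when two such matrices differ in only one row or column. The case $n=1$ is clear.

Fix $i$ and put $m_l=\operatorname{per}Z^{il}$. After reordering, any two of these minors differ in one column. So $m_j\neq0$ and $|m_l/m_j-1|\le1/2$, whence $|z_{il}m_l/m_j-1|\le2/3$. Summing over $l$ gives $|\operatorname{per}Z|\ge n|m_j|/3$. If $Z'$ differs from $Z$ only in row $i$, then
$$|\operatorname{per}Z'-\operatorname{per}Z|\le\tfrac1{10}\sum_l|m_l|\le\tfrac3{10}|\operatorname{per}Z|.$$
Columns are treated by transposition. ∎

Put $\omega=1/50$ and $\|X\|_\infty=\max|x_{ij}|$. By the lemma,
$$f(X)=\log Ee^{T_X}=\log\big(\operatorname{per}(e^{x_{ij}})/n!\big),\qquad f(0)=0,$$
is holomorphic for complex $X$ with $\|X\|_\infty\le2\omega$, and there $|\partial f/\partial x_{ij}|\le4/n$. Let $f^{(r)}(X)[Y]$ be the $r$th derivative of $\zeta\mapsto f(X+\zeta Y)$ at $0$.

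**3.2 Lemma.** *Let $\|X\|_\infty\le\omega$, $r\ge1$ and $y\ge0$. Let $Y'$ arise from $Y$ by replacing all entries of modulus greater than $y$ with $0$. Then*
$$\big|f^{(r)}(X)[Y]-f^{(r)}(X)[Y']\big|\le\frac{C_r}n\sum_{|y_{ij}|>y}|y_{ij}|^r .$$
*In particular, $|f^{(r)}(X)[Y]|\le C_rn^{-1}\sum|y_{ij}|^r$ and $|\kappa_r|\le C_rL_r$.*

**Proof:** The derivative of $f^{(r)}(X)[Y]$ with respect to $y_{ij}$ is $r$ times the $(r-1)$th derivative of $\zeta\mapsto(\partial f/\partial x_{ij})(X+\zeta Y)$ at $0$. By Cauchy's estimate its modulus is at most $4\,r!\,n^{-1}(\|Y\|_\infty/\omega)^{r-1}$. Now move the entries to $0$ one at a time, largest first. While $y_{ij}$ is being moved, the norm of the current matrix is at most $|y_{ij}|$. ∎

**3.3 Proposition.** *Let $k\ge1$ and suppose that $\lambda:=L_{k+3}^{1/(k+1)}\le1$. For $|t|\le\lambda^{-1/3}$,*
$$|\varphi(t)-\hat G_k(t)|\le CL_{k+3}\big(|t|+|t|^{3k+3}\big)e^{-t^2/2}.$$

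**Proof:** Put $p=k+3$ and $\delta=L_p|t|^p$, so that $\delta\le1$. Let $Y=\mathrm it\hat A$, let $Y'$ be its truncation at $y=\omega$, and let $\Gamma$ be the set of altered positions. Then $|\Gamma|/n\le C\delta$.

The matrices $(e^{y_{ij}})$ and $(e^{y'_{ij}})$ differ only on $\Gamma$, and there by at most $2$. Expand the permanent of the first around the second. By repeated use of Lemma 3.1, deleting $q$ rows and columns of the second matrix multiplies the modulus of its permanent by at most $3^q(n-q)!/n!\le(3e/n)^q$. Hence
$$\big|\varphi(t)e^{-f(Y')}-1\big|\le\sum_{q\ge1}\frac{(2|\Gamma|)^q}{q!}\Big(\frac{3e}n\Big)^q\le C\delta .$$
Taylor's formula and Lemma 3.2 give
$$f(Y')=\sum_{r<p}\frac{f^{(r)}(0)[Y']}{r!}+O(\delta)=\sum_{r<p}\frac{\kappa_r(\mathrm it)^r}{r!}+O(\delta).$$
Thus $\varphi(t)=e^{-t^2/2}h(1)(1+O(\delta))$, where
$$h(\zeta)=\exp\Big(\sum_{3\le r<p}\kappa_r(\mathrm it)^r\zeta^{r-2}/r!\Big).$$
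Put $a=\lambda\max(|t|,|t|^3)\le1$. By (2.1) and Lemma 3.2, $|\kappa_rt^r|\le Ca^{r-2}$ for $3\le r<p$. So $|h|\le C$ on $|\zeta|\le2/a$. By Cauchy's estimates, $h(1)$ differs from $1+\sum_{\nu\le k}P_\nu(\mathrm it)$ by $O(a^{k+1})$. ∎

For larger $t$ we use Roos (2019), Theorem 1.1. Given a real matrix $X$, write $w_{ii'jl}=x_{ij}-x_{i'j}-x_{il}+x_{i'l}$. His inequality (8) states that $|Ee^{2\pi\mathrm iT_X}|^2$ is at most the $\lfloor n/2\rfloor$th power of the mean of $\cos^2(\pi w_{ii'jl})$ over $i\ne i'$, $j\ne l$.

Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Since $\cos^2\pi x\le1-4\langle x\rangle^2$, we get
$$\big|Ee^{2\pi\mathrm iT_X}\big|\le e^{-N(X)^2/2},\qquad N(X)^2=n^{-3}\sum_{i,i',j,l}\langle w_{ii'jl}\rangle^2 .\tag{3.4}$$
The functional $N$ is subadditive, and $N(X)\le2\sigma_X$. For $X=\hat A$ we have $n^{-3}\sum w^2=4L_2\ge2$ and $n^{-3}\sum|w|^3\le64L_3$. Together with $\langle x\rangle^2\ge x^2-2|x|^3$, this gives
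$$N(s\hat A)\ge|s|\qquad\text{for }|s|\le1/(128L_3).\tag{3.5}$$

## 4. Exact scores modulo one

A polynomial is *integer-valued* if it maps $\mathbb Z$ into $\mathbb Z$.

**4.1 Proposition.** *Given $\epsilon,K_0>0$, there are $r$ and $C$ with the following property. Let $x_j=x_0+E\,g(U_{j:n})$ for $1\le j\le n$, where $x_0\in\mathbb R$ and $\int|g|\le n^{K_0}$. Then some integer-valued polynomial $Q$ of degree less than $r$ satisfies*
$$\sum_j\min\{1,(x_j-Q(j))^2\}\le Cn^{1/2+\epsilon}\Big(1+\sum_j\langle x_j\rangle^2\Big).$$

We need two lemmas. Let $\Delta_h$ be the forward difference in $j$ with step $h$, and $\Delta=\Delta_1$.

**4.2 Lemma.** *If $r\ge1$, $1\le M\le j$ and $j+r\le n+1-M$, then $|\Delta^rx_j|\le C_r\,nM^{-r/2}\int|g|$.*

**Proof:** The density of $U_{j:n}$ at $u$ is $np_j$, where $p_j=P(\xi=j-1)$ and $\xi$ is binomial with parameters $n-1$ and $u$. It suffices to show that $|\Delta^rp_j|\le C_rM^{-r/2}$ for all $u$. Put $v=(n-1)u(1-u)$. Fourier inversion gives
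$$|\Delta^rp_j|\le\frac1{2\pi}\int_{-\pi}^\pi|s|^re^{-2vs^2/\pi^2}ds\le C_rv^{-r/2},$$
which settles the case $v\ge M/8$.

If $v<M/8$ and $u\le1/2$, then $E\xi<M/4$. Each of $p_j,\dots,p_{j+r}$ is then at most
$$P(\xi\ge M-1)\le e^{1-M}Ee^{\xi}\le e^{1-M/2}.$$
For $u>1/2$ use $n-1-\xi$ instead. ∎

The next lemma is an elementary relative of the recurrence lemmas for polynomials in Green and Tao (2012).

**4.3 Lemma.** *For $r\ge1$ there are $\gamma_r,C_r>0$ with the following property. Let $P$ be a real polynomial of degree less than $r$. Suppose that on a block of $H\ge2r$ consecutive integers the root mean square $\delta$ of $\langle P(j)\rangle$ is at most $\gamma_r$. Then $|P-Q|\le C_r\delta$ on that block for some integer-valued $Q$ of degree less than $r$.*

**Proof:** Take the block to be $\{0,\dots,H-1\}$. The case $r=1$ is trivial. Let $q=r-1\ge1$ and write $P(j)=a\binom jq+P_1(j)$ with $\deg P_1<q$. After subtracting an integer multiple of $\binom jq$, we have $|a|\le1/2$.

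Let $1\le h\le h_0=\lfloor H/(2q)\rfloor$. The difference $\Delta_h^qP(j)$ equals $ah^q$ for every $j$. The triangle inequality for $\langle\cdot\rangle$, averaged over $0\le j<H/2$, therefore gives
$$\langle ah^q\rangle\le2^{q+1}\delta .$$
If $2^{2q+1}\delta\le1/2$, induction on $h$ shows that $|a|h^q\le2^{q+1}\delta$ for all $h\le h_0$. Indeed, this holds for $h=1$. If it holds for $h$, then $|a|(h+1)^q\le1/2$, so that $|a|(h+1)^q=\langle a(h+1)^q\rangle$.

Since $h_0\ge H/(4q)$, we obtain $|a\binom jq|\le C\delta$ on the block. Now apply the induction hypothesis to $P_1$. ∎

**Proof of Proposition 4.1:** Take $r=\lceil(K_0+2)/\epsilon\rceil$. With the constants of Lemma 4.3, choose $0<\gamma\le\gamma_r/2$ so that $(2C_r+1)\gamma\le1/4$. We may assume that $n$ is large. Put
$$\mathcal E=\sum_j\langle x_j\rangle^2,\qquad H=\lceil\mathcal E/\gamma^2\rceil+2r,\qquad M=\lceil H^2n^{2\epsilon}\rceil .$$
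It is enough to bound the sum in the proposition by $2\sqrt{nM}+\mathcal E$. If $M>n/4$, then $Q=0$ does this.

Let $M\le n/4$, and consider any block of $H$ consecutive integers in $I=\{M,\dots,n+1-M\}$. Let $P$, of degree less than $r$, interpolate $x$ at the first $r$ points of the block. Summing the bound of Lemma 4.2 $r$ times, we find on the block
$$|x_j-P(j)|\le CH^rn^{K_0+1}M^{-r/2}\le C/n\le\gamma .$$
The root mean square of $\langle x_j\rangle$ on the block is at most $\gamma$, by the choice of $H$. Lemma 4.3 therefore provides an integer-valued $Q$ with $|x_j-Q(j)|\le1/4$ on the block. So $Q(j)$ is the integer nearest to $x_j$.

Two successive blocks share $H-1\ge r$ points, and hence have the same $Q$. Thus a single $Q$ satisfies $|x_j-Q(j)|=\langle x_j\rangle$ throughout $I$. The sum in the proposition is then at most $2M+\mathcal E\le\sqrt{nM}+\mathcal E$. ∎

## 5. Proofs of Theorems 2.2 and 2.7

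**5.1 Proposition.** *Assume the hypotheses of Theorem 2.2(b) and put $s_0=\epsilon^2/(32L_3)$. There are $c_1,c,C>0$, depending only on $m$ and $\epsilon$, such that*
$$|\varphi(2\pi s)|\le Ce^{-cn^\epsilon}\qquad\text{for }s_0\le|s|\le c_1n^ms_0 .$$

**Proof:** Take $r$ from Proposition 4.1 with $K_0=m+1+1/\epsilon$. We may assume that $n$ is large. Write $\|p\|_\infty=\max_{1\le j\le n}|p(j)|$. There is a $c_0\in(0,1)$, depending only on $r$, with these two properties:

1. If $\deg p<r$, then $|p(j)|\ge c_0\|p\|_\infty$ for at least $n/2$ indices $j$.
2. If $Q$ is integer-valued of degree $q$, where $1\le q<r$, then $\|Q+a\|_\infty\ge c_0n^q$ for every real $a$.

The first follows from Lagrange interpolation, because any set of more than $n/2$ indices contains $r$ points at mutual distances at least $\lfloor n/(2r)\rfloor$. The second follows from $|\Delta_h^qQ|\ge h^q$ with $h=\lfloor(n-1)/r\rfloor$. Put $M_0=3/c_0$ and $c_1=c_0/M_0$.

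Fix rows $i,i'$ and a column $l$, and set
$$b_j=\hat a_{ij}-\hat a_{i'j},\qquad x_j=s(b_j-b_l),\qquad y_j=s_0b_j .$$
Up to an additive constant, $x$ is the vector of exact scores of $s(g_i-g_{i'})/\sigma_A$. By (2.1) and (2.3), this function has $L^1$ norm at most $n^{K_0}$. Let $Q$ be the polynomial of Proposition 4.1 and put $p=(s_0/s)(Q+sb_l)$. Then $y_j-p(j)=(s_0/s)(x_j-Q(j))$. Since $|s|\ge s_0$,
$$\Psi:=\sum_j\min\{1,(y_j-p(j))^2\}\le Cn^{1/2+\epsilon}\Big(1+\sum_j\langle x_j\rangle^2\Big).\tag{5.2}$$

Let $d(y)$ be the Euclidean distance in $\mathbb R^n$ from $y$ to the polynomials of degree less than $m$. We claim that
$$d(y)^2\le4M_0^2\Psi+4\sum_j|y_j|^3.\tag{5.3}$$
If $\sum|y_j|^3\ge n$, then $d(y)^2\le\sum y_j^2\le\sum|y_j|^3$, and (5.3) holds. Suppose that $\sum|y_j|^3<n$. Then $d(y)^2\le n$, and $|y_j|\le2$ for at least $7n/8$ indices. There are two cases.

If $\|p\|_\infty\ge M_0$, property 1 shows that $|y_j-p(j)|\ge1$ for at least $3n/8$ indices. So $\Psi\ge3n/8$, and (5.3) follows.

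If $\|p\|_\infty<M_0$, then $\|Q+sb_l\|_\infty<c_1M_0n^m=c_0n^m$. Property 2 forces $\deg p<m$, so that $d(y)^2\le\sum(y_j-p(j))^2$. The terms with $|y_j|\le M_0$ contribute at most $4M_0^2\Psi$. Each other term is at most $4|y_j|^3$. This proves (5.3).

Now average over $(i,i',l)$. The rows of $\hat A$ sum to the zero vector, so the average of $d(y)^2$ is $2s_0^2\rho_m^2$. The average of $\sum|y_j|^3$ is at most $8s_0^3L_3$. By (5.3) and (2.4), the average of $4M_0^2\Psi$ is therefore at least
$$2s_0^2\epsilon^2-32s_0^3L_3=\epsilon^2s_0^2\ge cn^{1/2+2\epsilon}.$$
The average of $\sum_j\langle x_j\rangle^2$ is $N(s\hat A)^2$. So (5.2) yields $1+N(s\hat A)^2\ge cn^\epsilon$, and (3.4) completes the proof. ∎

**Proof of Theorem 2.2:** We begin with (b). Let $\lambda=L_{k+3}^{1/(k+1)}$, and recall that $|\kappa_r|\le C\lambda^{r-2}$ for $3\le r\le k+2$. If $\lambda>1$, then $\|G_{k,A}\|\le C\lambda^k$ and (2.6) is trivial.

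Let $\lambda\le1$, so that $\|G'_{k,A}\|\le C$. Esseen's smoothing inequality with $T=2\pi c_1n^ms_0$ gives
$$\|\mathscr F_A-G_{k,A}\|\le\int_{-T}^T\frac{|\varphi(t)-\hat G_k(t)|}{|t|}\,dt+Cn^{-m}L_3 .$$
By Proposition 3.3, the range $|t|\le\lambda^{-1/3}$ contributes $O(L_{k+3})$. Since $s_0\le1/(128L_3)$, the estimates (3.4), (3.5) and Proposition 5.1 together give
$$|\varphi(t)|+|\hat G_k(t)|\le Ce^{-ct^2}+Ce^{-cn^\epsilon}\qquad(|t|\le T).$$
The remaining range thus contributes $O(\lambda^{k+1}+e^{-cn^\epsilon}\log n)$, which is $O(L_{k+3})$ by (2.1).

For (a), take $m=1$. The condition $\rho_1\ge\epsilon$ is automatic. By (2.1) and $L_3\le1$, we have $L_3/n\le8L_3^3\le8\min(L_4,L_5)$. ∎

**Proof of Theorem 2.7:** (a) Jensen's inequality gives $n^{-1}\sum|d_j|^p\le\int|J|^p$. Moreover,
$$\int_0^1\big(d_{\lceil nx\rceil}-J(x)\big)^2dx\to0.\tag{5.4}$$
This is clear for $J$ continuous on $[0,1]$, and the preceding inequality extends it to $L^2$.

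It follows that $\sigma_A^2\to\operatorname{Var}J(U_1)>0$ and that $L_r\le CS_r$ for $3\le r\le k+3$. It also follows, for fixed $m'$, that $\sigma_A\rho_{m'}$ converges to the $L^2$ distance from $J$ to the polynomials of degree less than $m'$. This distance is positive if $m'\le m$. Now apply Theorem 2.2(b) with a smaller $\epsilon$. Take $m'=m$ if $m<\infty$. Otherwise take $m'=k$ and note that $n^{-k}S_3\le n^{-(k+1)/2}\le S_{k+3}$.

(b) In a two-sample design with $n_1\le n/2$ we have $S_r\asymp n_1^{1-r/2}$, and $T_{\hat A}$ is, up to sign, the standardization of $\xi=\sum_{i\le n_1}d_{R_i}$. Here $\operatorname{Var}\xi\asymp n_1$. Further,
$$EU_{j:n}^q=\frac{j(j+1)\cdots(j+q-1)}{(n+1)\cdots(n+q)} .$$
So for polynomial $J$, the variable $\xi$ is a function of the integers $\sum_{i\le n_1}R_i^q$, $1\le q\le m$. It therefore takes at most $\prod_qn^{q+1}=n^{m(m+3)/2}$ values. For $J(x)=x^m$, the variable $(n+1)\cdots(n+m)\xi$ is an integer with standard deviation $O(n^{m+1/2})$. Chebyshev's inequality gives the stated jump.

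(c) Here $d_j$ is the probability that a binomial $(n,1/2)$ variable is less than $j$. By Hoeffding's inequality, all but $3\sqrt{n\log n}$ of the $d_j$ are within $n^{-2}$ of $0$ or $1$. Hence $\langle\xi\rangle\le1/n$ with probability at least $0.7$. By Chebyshev's inequality, some interval of length $2/n$ contains $\xi$ with probability at least $cn_1^{-1/2}$. Since $G'_{k,A}$ is uniformly bounded, the assertion follows. ∎

## 6. Proof of Theorem 2.12

We express the loss of power through the second moment of $D$ near the critical value. This idea goes back to Bickel, Chibisov and van Zwet (1981) and Chibisov (1985); see also Bening (2000). Given the order statistics, $\Lambda$ is itself a general linear rank statistic. This lets Section 3 take the place of smoothness assumptions.

Let $g_q$ be the coefficients of $g\in L^2(0,1)$ in the orthonormal Legendre basis. The quadratic form $n^{-1}\sum_j(Eg(U_{j:n}))^2$ is that of the Bernstein–Durrmeyer operator of degree $n-1$. By Derriennic (1981), this operator is diagonal in the Legendre basis, with eigenvalues $\prod_{s=1}^q\frac{n-s}{n+s}$. Together with the Legendre differential equation this gives
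$$\mathcal V_n(g)=\sum_{q\ge1}n\Big(1-\prod_{s=1}^q\frac{n-s}{n+s}\Big)g_q^2,\qquad\mathcal I(g)=\sum_{q\ge1}q(q+1)g_q^2 .\tag{6.1}$$
The weights in the first sum lie between $0$ and $\min\{n,q(q+1)\}$, and they tend to $q(q+1)$. Hence $\mathcal V_n(J)\to\mathcal I(J)$ and $\mathcal V_n(J)=o(n)$.

Let $\mathcal O$ be the vector of order statistics, which is independent of $R$. Then $D=T_B$, where $b_{ij}=\ell_i(U_{j:n})-a_{ij}$. Put
$$\mu=E(D\mid\mathcal O)=\sum_j\Big(\bar\ell(U_j)-\int\bar\ell\Big),\qquad\eta=\operatorname{Cov}(D,W\mid\mathcal O),\qquad\tau^2=v_n+\frac1n .$$
By (2.11), $E\mu=E\eta=0$ and $E(\mu^2+\sigma_B^2)=v_n$.

The quantity $v_n$ is smallest when $W=E(\Lambda\mid R)$. For that choice, put $g=\sum e_i\ell_i$ and $y_j=g(U_{j:n})-Eg(U_{j:n})$. Then $\sum_ie_i\breve b_{ij}=y_j-\bar y$, so the Cauchy–Schwarz inequality gives
$$(n-1)v_n\ge E\sum_j(y_j-\bar y)^2=\mathcal V_n(g)-\operatorname{Var}g(U_1).\tag{6.2}$$
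Equality holds if every $\ell_i-\theta e_iJ$ is constant.

By (2.9), $g\to\theta J$ in $L^2$. Fatou's lemma in (6.1) therefore shows that $nv_n\to\infty$ if $\mathcal I(J)=\infty$. If $\mathcal I(J)<\infty$, then $J$ has a continuous nonconstant version. Consequently,
$$\text{either }nv_n\to\infty,\ \text{ or }J(U_1)\text{ is not lattice distributed.}\tag{6.3}$$

Let $S=\sum e_iJ(U_i)$. Both $\Lambda-E\Lambda$ and $W-EW$ differ from $\theta S$ by $o(1)$ in $L^2$. So they are asymptotically $N(0,\theta^2)$, and $\sigma_A\to\theta$. Since $e^\Lambda$ has mean $1$ and is uniformly integrable, $EW=E\Lambda\to-\theta^2/2$. Let $\chi$ be the test function of the $W$-test and $w$ its critical value, so that $1_{\{W>w\}}\le\chi\le1_{\{W\ge w\}}$. Then
$$w-EW\to\theta z,\qquad e^w\psi(z)\to\psi(z-\theta).\tag{6.4}$$

**6.5 Lemma.** *All moments of $\mu$ and $\sigma_B$ are bounded in $n$. There are $\delta_n\to0$ and events $\mathcal G_n$, determined by $\mathcal O$, such that $P(\mathcal G_n^c)=O(\tau^6)$ and*
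$$\|\breve B\|_\infty\le Cn^{-2/5},\qquad|\mu|+\sigma_B\le\delta_n\qquad\text{on }\mathcal G_n .$$

**Proof:** By (2.10), $\max_{i,j}|\ell_i(U_j)|\le n^{-2/5}$ outside a set of probability $O(n^{-p})$, for every $p$. Rosenthal's inequality gives
$$E|\mu|^p\le C\big(v_n^{p/2}+n^{1-p/2}\big)\le C\tau^{p-2}.$$
By (2.10) and Minkowski's inequality, $\sum_i\ell_i^2$ is bounded in every $L^p$. This bounds the moments of $\sigma_B\le\sigma_A+\sigma_{A+B}$.

Fix $\delta>0$ and a Lipschitz function $J_0$ with $\theta\|J-J_0\|_2\le\delta$. Write $B=B_1+B_2+B_3$, with entries
$$(\ell_i-\theta e_iJ_0)(U_{j:n}),\qquad\theta e_i\big(J_0(U_{j:n})-J_0(j/n)\big),\qquad\theta e_iJ_0(j/n)-a_{ij}.$$
We have $\sigma_{B_1}^2\le(n-1)^{-1}\sum_jh(U_j)$, where $h=\sum_i(\ell_i-\theta e_iJ_0)^2$. This function is bounded in every $L^p$, and $\limsup\int h\le\delta^2$. Also $\sigma_{B_2}\le C\max_j|U_{j:n}-j/n|$. So $\sigma_{B_1}+\sigma_{B_2}\le3\delta$ outside a set of probability $O(n^{-p})$.

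The matrix $B_3$ is not random and $\sigma_B\to0$ in probability, so $\sigma_{B_3}\le4\delta$ for large $n$. Thus $P(|\mu|+\sigma_B>8\delta)=o(\tau^6)$ for every $\delta>0$. A diagonal choice gives $\delta_n$. ∎

For the next lemma fix a real sequence $\gamma=\gamma_n\to0$ and put
$$X=W-w,\qquad Y=D-\gamma,\qquad\nu=\mu-\gamma,\qquad V=\nu^2+\sigma_B^2+\tau^2 .$$
We write $E'$ and $P'$ for conditional expectation and probability given $\mathcal O$.

**6.6 Lemma.** *Uniformly on $\mathcal G_n$, for large $n$, all $x\ge0$ and each fixed $\delta>0$,*
$$E'\big(Y^21_{\{|X|\le x\}}\big)\le CV(x+\tau),\qquad E'\big(|Y|e^{|Y|}1_{\{|Y|>\delta\}}\big)=o(V),\tag{6.7}$$
$$E'\big[(e^{X+Y}-1)^+-(e^{X+Y}-1)\chi\big]=\tfrac12\Omega+o(V),\tag{6.8}$$
*where*
$$\Omega=\frac{\psi(z)}\theta\Big\{\nu^2+\sigma_B^2+\frac{2z\nu\eta}\theta+\frac{(z^2-1)\eta^2}{\theta^2}\Big\}.$$

**Proof:** Fix $K\ge1$. For $0\le\lambda\le1$ put
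$$A_\lambda=\breve A+\lambda\breve B,\qquad H_\lambda(t)=E'\big(Y^2e^{\mathrm it(X+\lambda Y)}\big).$$
All estimates below are uniform in $\lambda$.

*The range $|t|\le n^{1/3}$.* Let $Z,Z'\in\{A_\lambda,\breve B\}$. Lemma 3.2 and polarization bound the bilinear form $f''(\zeta A_\lambda)[Z,Z']$ by $C\sigma_Z\sigma_{Z'}$ for complex $|\zeta|\le cn^{2/5}$. At $\zeta=0$ the form equals the conditional covariance of $T_Z$ and $T_{Z'}$. By Schwarz's lemma, its value at $\zeta=\mathrm it$ differs from this by $O(n^{-1/15}\sigma_Z\sigma_{Z'})$. Integrating from $\zeta=0$, we obtain
$$f(\mathrm itA_\lambda)=-\tfrac12t^2(\theta^2+o(1)),\qquad f'(\mathrm itA_\lambda)[\breve B]=\mathrm it(\eta+o(\sigma_B)),\qquad f''(\mathrm itA_\lambda)[\breve B]=\sigma_B^2(1+o(1)).$$
Moreover,
$$H_\lambda(t)=e^{\mathrm it(\lambda\nu+EW-w)+f(\mathrm itA_\lambda)}\Big\{\big(\nu+f'(\mathrm itA_\lambda)[\breve B]\big)^2+f''(\mathrm itA_\lambda)[\breve B]\Big\}.$$
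Since $|\eta|\le\sigma_A\sigma_B$, it follows that $|H_\lambda(t)|\le CV(1+t^2)e^{-ct^2}$. For fixed $t$, (6.4) gives
$$H_\lambda(t)=e^{-\mathrm it\theta z-\theta^2t^2/2}\big\{(\nu+\mathrm it\eta)^2+\sigma_B^2\big\}+o(V).\tag{6.9}$$

*The range $n^{1/3}<|t|\le K/\tau$.* Let $A^0=(\theta e_id_j)$. We claim that $N(sA^0)\ge c_K|s|$ for $|s|\le K/\tau$ and large $n$. For $|s|\le c\sqrt n$ this follows from (3.5), and that suffices if $nv_n\to\infty$.

Otherwise $J(U_1)$ is nonlattice by (6.3), and we must treat $c\sqrt n\le|s|\le K\sqrt n$. The numbers $\sqrt n|e_i-e_{i'}|$ are bounded and have mean square $2$, so a fixed positive fraction of them lie in $[1,C]$. By (5.4),
$$n^{-2}\sum_{j,l}\langle y(d_j-d_l)\rangle^2\to E\big\langle y(J(U_1)-J(U_2))\big\rangle^2>0,$$
uniformly for $y$ in compact subsets of $\mathbb R\setminus\{0\}$. Hence $N(sA^0)^2\ge c'_Kn$, which proves the claim.

We have $T_{A^0}=E(\theta S\mid R)$, so $\sigma_{A_\lambda-A^0}\to0$. Subadditivity of $N$ now gives $N(sA_\lambda)\ge c_K|s|/2$. Deleting at most two rows and two columns lowers $N^2$ by at most $2$. Expand $Y^2=(\nu+\sum\breve b_{iR_i})^2$, condition each term on the at most two ranks in it, and apply (3.4). This shows that $|H_\lambda(t)|$ and $|E'e^{\mathrm it(X+\lambda Y)}|$ are $O(n^{-p})$ in this range, for every $p$.

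*Smoothing.* Let $\xi$ be an independent variable with a symmetric continuous density, finite mean, and characteristic function supported in $[-1,1]$. Put $h=\tau/K$ and $\tilde X=X+h\xi$. Let $q_\lambda$ be the density of the measure $E'(Y^2;\tilde X+\lambda Y\in\cdot)$. By Fourier inversion, (6.9) and dominated convergence,
$$q_\lambda(0)=\Omega+o(V),\qquad\|q_\lambda\|\le CV .$$
Likewise, the conditional density of $\tilde X+\lambda Y$ is at most $C$. These constants do not depend on $K$ once $n\ge n_0(K)$. Since $P(|\xi|\le C)\ge1/2$, we deduce
$$P'(|X+\lambda Y|\le x)\le C(x+h),\qquad E'\big(Y^21_{\{|X+\lambda Y|\le x\}}\big)\le CV(x+h).\tag{6.10}$$
This contains the first part of (6.7). Now put
$$F=(X+Y)^+-(X+Y)\chi=Y\int_0^1\big(1_{\{X+\lambda Y>0\}}-\chi\big)d\lambda .$$
Define $\tilde F$ in the same way, with $\tilde X$ and $1_{\{\tilde X>0\}}$ in place of $X$ and $\chi$. Integrating over $\xi$ and substituting $\tilde X=-\lambda Y$, we get
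$$E'\tilde F=\int_0^1(1-\lambda)q_\lambda(0)\,d\lambda=\tfrac12\Omega+o(V).$$
On the other hand,
$$|F-\tilde F|\le|Y|\int_0^1\big(1_{\{|X+\lambda Y|\le h|\xi|\}}+1_{\{|X|\le h|\xi|\}}\big)d\lambda .$$
By (6.10) and the Cauchy–Schwarz inequality, $E'|F-\tilde F|\le Ch\sqrt V\le CV/K$. Since $K$ is arbitrary, $E'F=\Omega/2+o(V)$.

*The exponential.* Lemma 3.2 gives $f(\zeta\breve B)\le C\zeta^2\sigma_B^2$ for real $|\zeta|\le cn^{2/5}$. Taking $\zeta=\pm2$ and $\zeta=\pm c/(\sigma_B+n^{-2/5})$, we find
$$E'e^{2|Y|}\le C,\qquad E'Y^8\le C(V+n^{-4/5})^4 .$$
So the second expectation in (6.7) is at most $C\delta^{-3}(V+n^{-4/5})^2=o(V)$.

Finally, $0\le F\le|Y|$, and $|X+Y|\le|Y|$ wherever $F\neq0$. The integrand in (6.8) equals $F\cdot(e^{X+Y}-1)/(X+Y)$. For $\delta\le1$ it therefore differs from $F$ by at most $2\delta F+|Y|e^{|Y|}1_{\{|Y|>\delta\}}$. Letting $n\to\infty$ and then $\delta\to0$ proves (6.8). ∎

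**Proof of Theorem 2.12(a):** Define
$$\Xi(\gamma)=E\big[(e^\Lambda-e^{w+\gamma})^+-(e^\Lambda-e^{w+\gamma})\chi\big].$$
The Neyman–Pearson lemma gives $\beta_n^*=\min_y\{E(e^\Lambda-e^y)^++\alpha e^y\}$. The minimum is attained at the critical value $w+\gamma^*$ of $\Lambda$, and $\gamma^*\to0$. Since $E\chi=\alpha+o(1/n)$,
$$\beta_n^*-\beta_n^W=\Xi(\gamma^*)+o(1/n)\le\Xi(0)+o(1/n).\tag{6.11}$$
We take expectations in (6.8). By Lemma 6.5, (2.10) and the Cauchy–Schwarz inequality, $\mathcal G_n^c$ contributes $O(\tau^3)$ to either side. Using (6.4) and $E\mu=E\eta=0$, we obtain, for every sequence $\gamma\to0$,
$$\Xi(\gamma)=\frac{\psi(z-\theta)}{2\theta}\Big\{\gamma^2+v_n+\frac{2z}\theta E(\mu\eta)+\frac{z^2-1}{\theta^2}E\eta^2\Big\}+o(\gamma^2+\tau^2).$$
In particular $\Xi(\gamma^*)\ge\Xi(0)-o(\tau^2)$. Hence (6.11) gives $\beta_n^*-\beta_n^W=\Xi(0)+o(\tau^2)$.

It remains to evaluate $\eta$. We have $2\eta=\sigma_{A+B}^2-\sigma_A^2-\sigma_B^2$, and Lemma 6.5 gives
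$$E\sigma_B^4\le\delta_n^2v_n+O(\tau^3)=o(\tau^2).$$
Put $\tilde\ell_i=\ell_i-\bar\ell-\int(\ell_i-\bar\ell)$ and $h_n=\sum_i\tilde\ell_i^2$. Then
$$\sigma_{A+B}^2=\frac1{n-1}\sum_jh_n(U_j)-\frac n{n-1}\sum_i\Big(\frac1n\sum_j\tilde\ell_i(U_j)\Big)^2 .$$
The last term has $L^2$ norm at most $Cn^{-1}\sum_i\|\tilde\ell_i\|_4^2=O(1/n)$. By (2.9), $h_n\to\theta^2J^2$ in $L^1$. By (2.10), $h_n$ is bounded in $L^4$, so the convergence holds in $L^2$ too. Since $E\eta=0$, we conclude that
$$\Big\|\eta-\frac{\theta^2}{2n}\sum_j\big(J(U_j)^2-1\big)\Big\|_2=o(\tau).$$
Together with $\|\mu\|_2\le\tau$, this gives
$$E\eta^2=\frac{\theta^4}{4n}\int(J^2-1)^2+o(\tau^2),\qquad E(\mu\eta)=\frac{\theta^2}2\int\bar\ell\,(J^2-1)+o(\tau^2),$$
and (2.13) follows. ∎

**Proof of Theorem 2.12(b) and (c):** Let $W=E(\Lambda\mid R)$, so that $a_{ij}=E\ell_i(U_{j:n})$. The orthogonality relations in (2.11) are clear. Jensen's inequality gives $|a_{ij}|^{20}\le n\int\ell_i^{20}=O(n^{-8})$. By the equality case of (6.2),
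$$E\big(S-E(S\mid R)\big)^2=\frac{\mathcal V_n(J)-1}{n-1}\to0,$$
so (2.9) yields $v_n\to0$. Thus (2.11) holds.

By part (a), we may take $\chi$ to have size exactly $\alpha$. The likelihood ratio of the ranks is $e^W(1+Z)$, where $Z=E(e^D-1-D\mid R)\ge0$. It is at least $e^w$ when $X\ge0$. The Neyman–Pearson bound used above therefore gives
$$0\le\beta_n^R-\beta_n^W\le e^wE\Big[\big(e^X(1+Z)-1\big)^+1_{\{X\le0\}}\Big].$$
Fix $0<\delta\le1$. Write $Z=Z_1+Z_2$, where $Z_1$ is the contribution of the event $\mathcal G_n\cap\{|D|\le\delta\}$. Then $Z_1\le\delta^2$ and $Z_1\le E(D^21_{\mathcal G_n}\mid R)$. The integrand is at most
$$Z_11_{\{|X|\le\delta^2\}}+e^XZ_21_{\{X\le0\}} .$$
We use (6.7) with $\gamma=0$. The first term has expectation at most $C(\delta^2+\tau)\tau^2$. The second has expectation at most
$$E\big(|D|e^{|D|}1_{\{|D|>\delta\}}1_{\mathcal G_n}\big)+E\big((e^{\Lambda-w}+|D|)1_{\mathcal G_n^c}\big)=o(\tau^2).$$
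Letting $\delta\to0$, we obtain $\beta_n^R-\beta_n^W=o(\tau^2)$.

Since $n\operatorname{Var}\bar\ell(U_1)=E\mu^2\le v_n$, the last two terms in the braces of (2.13) are $O(1/n+\sqrt{v_n/n})$. If $\mathcal I(J)=\infty$, we have seen that $nv_n\to\infty$. Then $v_n$ dominates, and $n(\beta_n^*-\beta_n^R)\to\infty$. This proves (b).

In (c), each $\ell_i-\theta e_iJ$ is a constant of order $1/n$, and $Ee^{2\Lambda}=\prod(1+O(e_i^2))$. So (2.9) and (2.10) hold. The function $\bar\ell$ is constant, whence $\int\bar\ell(J^2-1)=0$. Equality in (6.2) gives $v_n=\theta^2(\mathcal V_n(J)-1)/(n-1)$, and in particular $\mathcal V_n(J)\ge1$. Now (2.14) follows from (a) and (b), and the last assertion follows from (6.1). ∎
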